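# The Benefit of Stochastic Population Update Can Be Tightly Bounded in Multi-Objective Evolutionary Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-objective evolutionary algorithms (MOEAs) normally keep only their best solutions. Bian, Zhou, Li and Qian proved that a stochastic population update can make SMS-EMOA and NSGA-II exponentially faster on OneJumpZeroJump and bi-objective RealRoyalRoad. Later work lowered their upper bounds, but the true running times remained unknown. We improve the best known upper bounds and prove corresponding lower bounds. On OneJumpZeroJump, we determine the expected running time of both algorithms up to a constant factor, for every gap size $k\le(1/2-\epsilon)n$ and every admissible polynomial population size $\mu$. For example, NSGA-II needs $\Theta((n\ln(3e))^k/k!)$ generations when $k=O(\sqrt n)$, and the acceleration of SMS-EMOA is bounded exactly when $k\le\log_2\mu+O(1)$. On RealRoyalRoad, SMS-EMOA needs $((5e+o(1))\ln\mu)^{n/5}$ generations, while NSGA-II needs $(1.946\ldots)^n$ up to a polynomial factor.

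## 1 Introduction

Many optimization tasks have several conflicting objectives, and solving them means finding the set of optimal trade-offs, called the Pareto front. MOEAs such as NSGA-II [4] and SMS-EMOA [1] do this by evolving a population of solutions. Their population update is usually greedy: it discards the worst of the parents and offspring.

Bian *et al.* [2] proposed to discard only from a random subset, so that inferior solutions sometimes survive. They analyzed OneJumpZeroJump with problem size $n$, gap size $k$ and population size $\mu$. Their bounds on the expected number of generations are $O(\sqrt k\mu^2n^k/2^{k/2})$ for SMS-EMOA and $O(\sqrt k(n/2)^k)$ for NSGA-II. Zheng and Doerr [17] improved the first bound and pointed out that tight lower bounds were missing. Ren *et al.* [16] improved both bounds.

We determine these running times up to constant factors. Both are given by one function,
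$$G_\lambda(d)=\sum_{j\ge0}\lambda^jp_j^d(1-p_j)^{n-d},\qquad p_j=\frac{1-(1-2/n)^j}{2},\tag{1}$$
where $0^0=1$. Intuitively, each step of a lineage through the fitness valley costs a factor $\lambda$. This factor is $1/\mu$ for SMS-EMOA and $1/3$ for NSGA-II. Table 1 lists the results.

**Table 1.** Expected number of generations under the assumptions of Section 2.4. OJZJ and RRR abbreviate the two problems, and $c_*=1.946\ldots$.

| Algorithm and update | Problem | Best previous bound | This paper |
|---|---|---|---|
| SMS-EMOA, deterministic | OJZJ | $\Omega(n^k)$, $O(\mu n^k)$ [2] | $\Theta(\mu n^k)$ (Thm 1) |
| SMS-EMOA, stochastic | OJZJ | $O\big(\mu n^k\min\{1,\frac{\mu}{2^k},(\frac{e\ln(2e\mu)}{k})^{k-1}\}\big)$ [16, 17] | $\Theta(1/G_{1/\mu}(k))$ (Thm 2) |
| SMS-EMOA, stochastic | RRR | $O(\mu^2n^{n/5+1/2}/2^{n/10})$ [2] | $((5e+o(1))\ln\mu)^{n/5}$ (Thm 3) |
| NSGA-II, stochastic | OJZJ | $O\big(n^k\min\{1,(\frac{e\ln(4e)}{k})^{k-1}\}\big)$ [16] | $\Theta(1/G_{1/3}(k))$ (Thm 4) |
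| NSGA-II, stochastic | RRR | $O(\sqrt n(20e^2)^{n/5})$ [2] | $\Omega(c_*^n/(\mu n^2))$, $O(c_*^n)$ (Thm 5) |

Our upper bounds beat those of [16] by a factor $\Omega(1.13^k)$ for NSGA-II, and by $\mu2^{\Omega(k/\log n)}$ for SMS-EMOA when $k\ge\ln^2(e\mu)$.

Tight lower bounds on OneJumpZeroJump are known for the elitist NSGA-II [8], GSEMO [6] and NSGA-III [15]. Opris [15] also gave upper bounds for NSGA-III with the stochastic update. We know of no earlier lower bound for this update. By comparing upper bounds, Ren *et al.* [16] suggested that it suits NSGA-II better than SMS-EMOA, and Li *et al.* [13] suggested that aging is the stronger mechanism for SMS-EMOA. Our lower bounds prove both statements for $k\ge\ln^2(e\mu)$.

The proofs build on several earlier ideas. Sums over paths with many jumps appear in [7, 16]. Lineages are treated as branching processes in [12, 14], and a potential summed over the population is used in [5]. Doerr and Qu [8] showed that the elitist NSGA-II keeps few solutions at the edge of the valley. The main new difficulty is that inferior solutions protect one another from removal. This effect must be bounded very precisely, because any error in $\lambda$ compounds along a lineage.

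Section 2 gives the preliminaries. Sections 3 and 4 analyze SMS-EMOA and NSGA-II, and Section 5 concludes.

## 2 Preliminaries

This section describes the algorithms and problems, and then collects the lemmas that both analyses share.

### 2.1 Multi-objective Optimization

We maximize $f=(f_1,f_2)$ over $\{0,1\}^n$. A solution $x$ *dominates* $y$ if $f_i(x)\ge f_i(y)$ for both $i$ and $f(x)\ne f(y)$. Undominated solutions are *Pareto optimal*, and their objective vectors form the *Pareto front*. Non-dominated sorting splits a multiset into *fronts* by repeatedly extracting its undominated members. Copies of a string count as different members.

### 2.2 SMS-EMOA and NSGA-II Algorithms

Both algorithms start from $\mu$ independent uniform strings. Mutation flips each bit independently with probability $1/n$. We write $P_t$ for the population after $t$ generations. Within one generation, $P$ is the current population, $Q$ is $P$ together with the offspring, and $P'$ is the next population.

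SMS-EMOA mutates one uniformly chosen member of $P$. From the last front of $Q$, it removes a member of least hypervolume contribution. This contribution is the area above $(-1,-1)$ covered by that member and by no other member of the front.

NSGA-II mutates every member of $P$ once. It removes $\mu$ members of $Q$, taking later fronts first and, within a front, smaller crowding distances first. To compute these distances, the front is sorted by each objective. The two ends receive $\infty$, every other member receives the normalized difference between its neighbours' values, and the two amounts are added.

As in [8, 17], ties in contribution or crowding distance are broken uniformly at random. We write $T$ for the number of generations until the population covers the Pareto front.

### 2.3 Stochastic Population Update

The stochastic update [2] draws a uniformly random subset $Q'\subseteq Q$ of a fixed size. It applies the removal rule to $Q'$ alone, and still removes one or $\mu$ members.

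| | size of $Q'$ | $q$ | $\rho$ | $\lambda=q\rho/(1-q)$ |
|---|---|---|---|---|
| SMS-EMOA | $\lfloor(\mu+1)/2\rfloor$ | $1/2$ | $1/\mu$ | $1/\mu$ |
| NSGA-II | $\lfloor3\mu/2\rfloor$ | $1/4$ | $1$ | $1/3$ |

A given member of $P$ is mutated with probability $\rho$. A given member of $Q$ lies outside $Q'$ with probability between $q$ and $q+1/(2\mu)$.

### 2.4 OneJumpZeroJump and Bi-objective RealRoyalRoad Problems

Let $|x|_1$ and $|x|_0$ count the 1-bits and 0-bits of $x$.

**Definition 1 ([9]).** In OneJumpZeroJump, $f_1(x)=k+|x|_1$ if $|x|_1\le n-k$ or $x=1^n$, and $f_1(x)=n-|x|_1$ otherwise. The objective $f_2$ is obtained by exchanging 0 and 1.

The Pareto optimal solutions are $0^n$, $1^n$ and the *inner* solutions, which satisfy $k\le|x|_1\le n-k$.

**Definition 2 ([3]).** Let $5\mid n$ and $H=\{0^i1^{4n/5}0^{n/5-i}:0\le i\le n/5\}$. In bi-objective RealRoyalRoad, $f(x)=(n|x|_1+\mathrm{TZ}(x),\,n|x|_1+\mathrm{LZ}(x))$ if $|x|_1\le3n/5$ or $x\in H$, and $f(x)=(0,0)$ otherwise. Here TZ and LZ count the trailing and leading 0-bits.

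The set of Pareto optimal solutions is $H$.

**Assumptions.** Throughout, $n$ is sufficiently large, $\mu=poly(n)$, and $2\le k\le(1/2-\epsilon)n$ for a constant $\epsilon>0$. For RealRoyalRoad we put $k=n/5$ and $\epsilon=1/5$. The population sizes are those required in [2]:

| | OneJumpZeroJump | RealRoyalRoad |
|---|---|---|
| SMS-EMOA | $\mu\ge2(n-2k+4)$ | $\mu\ge2(2n/5+2)$ |
| NSGA-II | $\mu\ge8(n-2k+3)$ | $\mu\ge8(2n/5+1)$ |

In particular, $\mu=\Omega(n)$. Hidden constants depend only on $\epsilon$ and on the polynomial bounding $\mu$.

### 2.5 Some Lemmas Used in the Proofs

We use Hoeffding's inequality, which also holds for sampling without replacement [10]. We also use the following consequence of negative association [11]. If $R$ is a uniformly random subset of fixed size and all $a_i\in[0,1]$, then
$$\mathbb E\prod_{i\in R}(1-a_i)\le\prod_i\big(1-a_i\Pr(i\in R)\big).\tag{2}$$

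The easy phases of a run are already understood.

**Lemma 1 ([2], proofs of Theorems 1, 3, 4, 6, 8 and 10).** *Both algorithms have the following properties under the stochastic update.*

*(a) On OneJumpZeroJump, a vector of the Pareto front is never lost once found. All inner vectors are found in $O((n\log n+k^k)/\rho)$ expected generations from any initial population, and in $O(n\log n/\rho)$ if it contains an inner solution.*

*(b) On RealRoyalRoad, the string $1^{3n/5}0^{2n/5}$ or a member of $H$ is found in $O(n^3/\rho)$ expected generations. That string is kept until a member of $H$ is found. The Pareto front is then covered in $O(n^3/\rho)$ further expected generations.*

As observed in [16], the term $k^k$ can be dropped under random initialization, because an inner solution is absent only with probability $e^{-\Omega(\mu n)}$.

Fix a target string $z$, let $d(x)$ be the Hamming distance from $x$ to $z$, and write $G_\lambda(x)=G_\lambda(d(x))$. For a function $h$, let $Mh(x)$ be the expected value of $h$ at an offspring of $x$. Put
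$$F_\lambda(k)=\sum_{j\ge1}j^k(\lambda/e)^j.$$

**Lemma 2.** *Let $0<\lambda\le1/2$ and $L=\ln(1/\lambda)$.*

*(a) $\lambda MG_\lambda(x)=G_\lambda(x)-\mathbf 1[x=z]$.*

*(b) $G_\lambda(0)\le2$, and $G_\lambda(d)\le2\lambda/\binom nd$ for $d\ge1$.*

*(c) $G_\lambda(d)\le(\lambda/\lambda')^{2n/L+10}G_{\lambda'}(d)$ for $0<\lambda'\le\lambda$.*

*(d) $G_\lambda(d+1)\le(1-e^{-7})G_\lambda(d)$ for $0\le d<n$.*

*(e) $\Omega(1)\le n^kG_\lambda(k)/F_\lambda(k)\le e^{O(1+k^2/(nL))}$.*

**Proof.** After $j$ successive mutations, each bit has changed independently with probability $p_j$. Hence $p_j^d(1-p_j)^{n-d}$ is the probability of arriving at a given string at distance $d$. Shifting $j$ by one gives (a). This probability is at most $1/\binom nd$, which gives (b).

Let $t_j$ be the $j$-th term of (1) and $j_0=\lfloor2d/L\rfloor+1$. The sequence $p_j$ is increasing and concave, with $p_0=0$. Therefore
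$$t_{j+1}/t_j\le\lambda(1+1/j)^d\le\sqrt\lambda\qquad(j\ge j_0).\tag{3}$$
Let $J$ be a random index with $\Pr(J=j)=t_j/G_\lambda(d)$. By (3),
$$\mathbb EJ\le j_0+\sum_{i\ge1}i2^{-i/2}\le2n/L+10\le3n.$$
The derivative of $\ln G_\lambda(d)$ with respect to $\ln\lambda$ is $\mathbb EJ$, which gives (c). Jensen's inequality gives (d):
$$\frac{G_\lambda(d+1)}{G_\lambda(d)}=\mathbb E\frac{p_J}{1-p_J}\le\mathbb E[2p_J]\le1-(1-2/n)^{3n}\le1-e^{-7}.$$

For (e), take $d=k$. The terms of $F_\lambda(k)$ also satisfy (3). So truncating either series at $j_0=O(n)$ changes it by at most a constant factor. We have
$$(1-1/n)^j\le\frac{n^kt_j}{j^k(\lambda/e)^j}\le e^{(j^2+jk)/n}.$$
The left inequality counts only the outcomes in which each of the $k$ bits flips exactly once and no other bit flips. The right one follows from $j/n-(j/n)^2\le p_j\le j/n$. Inserting $j\le j_0$ proves (e). $\square$

With $\ell=\ln(e/\lambda)$, the function $u^ke^{-\ell u}$ is unimodal on $[0,\infty)$. Its sum over the positive integers and its integral differ by at most its maximum. With Stirling's formula, this gives
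$$\Big|F_\lambda(k)-\frac{k!}{\ell^{k+1}}\Big|\le\Big(\frac k{e\ell}\Big)^k\le\frac{\ell}{\sqrt{2\pi k}}\cdot\frac{k!}{\ell^{k+1}}.\tag{4}$$

All our upper bounds for the stochastic update come from the next lemma. It follows the whole family of a solution, including parents that survive and reproduce again.

**Lemma 3.** *Run either algorithm with the stochastic update, on any problem and from any population. Let $\tau$ be a stopping time no later than the first time $z$ is found. Suppose that every population before time $\tau$ has a member at distance $k$ from $z$. Then $\mathbb E\tau=O(1/G_\lambda(k))$, where $\lambda=q\rho/(1-q)$.*

**Proof.** Let $g=G_{\lambda/(1+1/n)}$. By Lemma 2, $g(k)=\Omega(G_\lambda(k))$ and $qg(z)\le1$. Moreover, every $x\ne z$ satisfies
$$g(x)\le1/n,\qquad q\rho Mg(x)=(1-q)(1+1/n)g(x).$$

An *attempt* begins by marking one member at distance $k$. In each generation, offspring of marked members become marked, and then all members of $Q'$ lose their marks. The attempt succeeds when a marked member generates $z$. It fails if no marks remain before that happens. For the marked set $A$, put $Y=\prod_{x\in A}(1-g(x))$, and put $Y=0$ upon success.

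Let $B$ consist of $A$ and its offspring, and let $Y'$ be the next value of $Y$. Then $\mathbb E[Y'\mid B]\le\prod_{x\in B}(1-qg(x))$. This is trivial if $z\in B$ and follows from (2) otherwise. Now average over the offspring, using independence for NSGA-II and $1-\sum a_i\le\prod(1-a_i)$ for SMS-EMOA. We obtain
$$\mathbb E[Y'\mid P,A]\le\prod_{x\in A}(1-qg(x))(1-q\rho Mg(x)).$$
The factor of $x$ equals
$$1-g(x)-(1-q)g(x)\big(1/n-q(1+1/n)g(x)\big)\le1-g(x).$$
So $Y$ is a non-negative supermartingale. It starts at $1-g(k)$ and equals 1 upon failure. Hence the attempt fails with probability at most $1-g(k)$.

In each generation, the expected number of marks is multiplied by at most $(1+\rho)(q+1/(2\mu))\le0.6$. An attempt therefore lasts $O(1)$ expected generations. Both estimates hold given any past. Run attempts back to back, starting a new one whenever the time is still below $\tau$. The $i$-th attempt is started with probability at most $(1-g(k))^{i-1}$, so $\mathbb E\tau=O(1/g(k))$. $\square$

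For the lower bounds, we define a *valley* $V$ and a target set $Z\subseteq V$, and change $f$ on $Z$.

- On OneJumpZeroJump, $Z=\{0^n,1^n\}$ and $V=V^+\cup V^-$, where $V^+=\{x:|x|_0<k\}$ and $V^-=\{x:|x|_1<k\}$. We set $f(1^n)=(0,k)$ and $f(0^n)=(k,0)$.
- On RealRoyalRoad, $Z=H$ and $V=\{x:|x|_1>3n/5\}$. We set $f=(0,0)$ on $H$.

Every solution outside $V$ now dominates every solution in $V$, and has distance at least $k$ from every target. We also condition on all initial solutions satisfying $\big||x|_1-n/2\big|\le\epsilon n/2$. This event has probability $1-o(1)$ and implies $P_0\cap V=\emptyset$.

We call the resulting process the *modified run*. On the conditioning event, it agrees with the original run until a target is first generated. Let $D(X)$ count the members of a multiset $X$ that lie in $V$.

**Lemma 4.** *Consider the modified run of either algorithm with the stochastic update.*

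*(a) $D(P_t)\le\mu/2+1$ for all $t$.*

*(b) Let $c>0$ be a constant and $\sigma>0$. Suppose that each $z\in Z$ has a potential $\Phi\ge0$ with $\Phi(P_0)=0$ and*
$$\mathbb E\Phi(P_{t+1})\le\mathbb E\Phi(P_t)-c\Pr(z\in P_t)+\sigma\quad\text{for all }t.$$
*Then the original run has $\mathbb ET=\Omega(1/(|Z|\sigma))$.*

**Proof.** (a) If only valley members are removed, then $D(P')\le D(P)$. Otherwise no valley member of $Q'$ survives, and $D(P')\le|Q\setminus Q'|\le\mu/2+1$.

(b) Summing gives $\sum_{t\le m}\Pr(z\in P_t)\le(m+1)\sigma/c$. An offspring enters the next population with probability at least $1/4$. So some target is generated in the first $m$ generations with probability at most $8m|Z|\sigma/c$. For $m=\lfloor c/(16|Z|\sigma)\rfloor$, we get $T\ge m+1$ with probability at least $1/2-o(1)$. $\square$

On OneJumpZeroJump, we take $z=1^n$ by symmetry, so $d(x)=|x|_0$. To count the solutions near the valley, put $r=\max\{1-\epsilon,1-e^{-7}\}$ and define the weight
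$$w(x)=\begin{cases}1,&x\in V,\\ r^{\min\{|x|_0,|x|_1\}-k},&x\notin V.\end{cases}$$
Let $W(X)$ be the total weight of $X$, and let $W_I(X)=W(X)-D(X)$. We omit the argument when it is $P$. The following three facts are immediate.

- The modified run has $W(P_0)\le\mu r^{\epsilon n/2}\le1$.
- Inner solutions with distinct objective vectors have total weight at most $K=2/(1-r)$.
- If $d(x)\ge k$, then $G_\lambda(x)\le w(x)G_\lambda(k)$ by Lemma 2(d).

**Lemma 5.** *There is a constant $\gamma\in(0,1)$ such that every population satisfies $\sum_{x\in P\setminus V}Mw(x)\le\gamma W_I+1$.*

**Proof.** Let $x$ be inner, with $d=d(x)\le n/2$ by symmetry. Its offspring $x'$ has $w(x')\le r^{|x'|_0-k}+r^{|x'|_1-k}$. Since the bits flip independently,
$$\mathbb E\,r^{|x'|_0}\le r^d\exp\Big((1-r)\Big(\frac d{rn}-\frac{n-d}n\Big)\Big).$$
The exponential factor is at most 3 for every $d\in[0,n]$. By the same bound for 1-bits, $\mathbb E\,r^{|x'|_1-k}\le3r^{\epsilon n}$.

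If $d\le(1-\epsilon)n/2$, the exponential factor is at most $\gamma=e^{-(1-r)\epsilon/2}$. Otherwise $d-k\ge\epsilon n/2$. In both cases $Mw(x)\le\gamma w(x)+6r^{\epsilon n/2}$. Summing over $x$ and using $\mu=poly(n)$ proves the lemma. $\square$

## 3 Running Time Analysis of SMS-EMOA

In this section $x'$ denotes the single offspring, and $\alpha=2.1$.

### 3.1 Analysis of SMS-EMOA Solving OneJumpZeroJump

To measure the acceleration, we first need a tight bound for the deterministic update. The idea is that on average only a constant number of solutions lie near the valley, however large $\mu$ is.

**Theorem 1.** *SMS-EMOA with the deterministic update has $\mathbb ET=\Theta(\mu n^k)$ on OneJumpZeroJump.*

We state the required lemma so that it also covers the stochastic update.

**Lemma 6.** *The modified run of SMS-EMOA satisfies the following under either update, uniformly in $t$.*

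*(a) On both problems, $\Pr(x'\in V\mid P)\le0.82$, and $\mathbb E\beta^{D(P_t)}=O(1)$ for every constant $\beta>1$.*

*(b) On OneJumpZeroJump, $\mathbb Ee^{\theta W(P_t)}=O(1)$ for some constant $\theta>0$.*

**Proof.** For the deterministic update we put $Q'=Q$, and then $D(P_t)=0$ throughout.

(a) By Lemma 4(a), the offspring is an unchanged copy of a non-valley parent with probability at least $(1/2-1/\mu)(1-1/n)^n\ge0.18$.

Under the stochastic update, $D$ can rise only by one, and only if $Q'$ avoids $V$. This has probability at most $0.6^D$. If $D\ge1$, then $D$ falls whenever $x'\notin V$ and $Q'$ meets $V$. This has probability at least $0.07$. Hence, for $D\ge1$,
$$\mathbb E[\beta^{D(P')}\mid P]\le\beta^D\big(1+\beta\,0.6^D-0.07(1-1/\beta)\big).$$
So there are constants $c,C>0$ with $\mathbb E[\beta^{D(P')}\mid P]\le(1-c)\beta^D+C$ for all $D$. Induction on $t$ gives the claim.

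(b) Let $X=w(x')$ and let $Y$ be the removed weight. Lemma 5 gives
$$\mathbb E[X\mid P]\le(\gamma W_I+D+1)/\mu.\tag{5}$$

If $Q'$ meets $V$, then $Y=1$. Otherwise $Q'$ is a single front with more members than there are inner vectors. Exactly the members whose vector is repeated in $Q'$ have zero contribution, and a uniformly chosen one of them is removed. In both cases $\mathbb E[Y\mid Q']\ge(W(Q')-K)/|Q'|$. Therefore
$$\mathbb E[Y\mid P]\ge\frac W{\mu+1}-\frac{2K}\mu\ge\frac{W-1-2K}\mu.$$

Choose $\theta\in(0,1)$ with $c=1-\theta-(1+\theta)\gamma>0$. Since $X,Y\in[0,1]$, we have $e^{\theta(X-Y)}\le1+\theta(X-Y)+\theta^2(X+Y)$. For a constant $C$, it follows that
$$\begin{aligned}\mathbb E[e^{\theta W(P')}\mid P]&\le e^{\theta W}\Big(1+\frac\theta\mu(2D+C-1-cW)\Big)\\&\le\Big(1-\frac\theta\mu\Big)e^{\theta W}+\frac\theta\mu(2D+C)e^{\theta(2D+C)/c}.\end{aligned}$$
The last step is checked separately for $cW\ge2D+C$ and for $cW<2D+C$. By (a), the final term has expectation $O(1/\mu)$. Induction on $t$ completes the proof. $\square$

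**Proof of Theorem 1.** The upper bound $O(\mu n^k)$ is Theorem 1 of [2]. In the modified run all members are inner. So $1^n$ is generated from $P_t$ with probability at most
$$\frac1\mu\sum_{x\in P_t}n^{-d(x)}\le\frac{W(P_t)}{\mu n^k}.$$
The same bound holds for $0^n$. By Lemma 6(b), a target is generated within $m$ generations with probability $O(m/(\mu n^k))$. This gives the lower bound. $\square$

We turn to the stochastic update. If every valley member of $Q'$ were removed, $G_{1/\mu}(y)$ would measure the chance that the family of $y$ reaches $1^n$. But only one member is removed, and another valley member may be removed in place of $y$. The proof charges a factor $\alpha$ for each such member already present. It pays for future ones by slightly increasing the parameter of $G$.

**Theorem 2.** *SMS-EMOA with the stochastic update has $\mathbb ET=\Theta(1/G_{1/\mu}(k))$ on OneJumpZeroJump.*

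A *shield* of a valley member $y$ is any other valley member that does not dominate $y$. The next lemma shows that the loss of shields pays for the protection they give.

**Lemma 7.** *In the modified run on either problem with the stochastic update, every $y\in Q\cap V$ satisfies*
$$\mathbb E\big[\mathbf 1[y\in P']\,\alpha^{-\mathbf 1[\text{a shield of }y\text{ is removed}]}\mid Q\big]\le\frac12+\frac1\mu.$$

**Proof.** If $Q'\cap V$ is non-empty, its last front is the last front of $Q'$. Let $\mathcal A$ be the family of sets $A\subseteq Q\cap V$ that contain $y$ and whose last front is not $\{y\}$. We claim that for $A\in\mathcal A$, the last front of the non-empty set $A\setminus\{y\}$ consists of shields.

On RealRoyalRoad this is clear, since all other valley members are shields. On OneJumpZeroJump, assume $y\in V^+$ by symmetry. Members of $V^+$ have vectors $(d,k+d)$, which form a chain. The vectors of $V^-$ form a second chain, incomparable with the first. Thus a last front can contain only members of $V^-$, which are shields, and those members of $V^+$ with the least $d$.

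If another member of $A\cap V^+$ has $d\le d(y)$, the claim follows. Otherwise, let $h^+$ and $h^-$ count the distinct vectors in $A\cap V^+$ and $A\cap V^-$. Since the last front of $A$ is not $\{y\}$, we have $h^-\ge h^+$. Deleting $y$ reduces $h^+$ by one, so the new last front lies in $V^-$. This proves the claim.

Define
$$u=\Pr(y\notin Q',\ \text{a shield is removed}),\qquad v=\Pr(y\in Q',\ y\text{ survives}).$$
Then $v\le\Pr(Q'\cap V\in\mathcal A)$, and the claim gives $u\ge\sum_{A\in\mathcal A}\Pr(Q'\cap V=A\setminus\{y\})$.

Let $I=|Q\setminus V|\ge\mu/2-1$. For $A\in\mathcal A$, put $m=|Q'|-|A|$. If $0\le m\le0.52I$, then
$$\frac{\Pr(Q'\cap V=A)}{\Pr(Q'\cap V=A\setminus\{y\})}=\frac{\binom Im}{\binom I{m+1}}=\frac{m+1}{I-m}\le1.1.$$
The mean of $|Q'\setminus V|$ is at most $I/2$, so it exceeds $0.52I$ with probability $e^{-\Omega(\mu)}$. Hence $v\le1.1u+e^{-\Omega(\mu)}$.

If $y\in Q'$ survives, the removed member lies in the last front and is therefore a shield. The expectation in the lemma thus equals
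$$\Pr(y\notin Q')-u+\frac{u+v}{2.1}\le\frac12+\frac1{2\mu}+e^{-\Omega(\mu)}\le\frac12+\frac1\mu.\qquad\square$$

**Proof of Theorem 2.** *Upper bound.* By Lemma 1(a), all inner vectors are found in $O(\mu n\log n)$ expected generations and are then kept. This time is $O(1/G_{1/\mu}(k))$ by Lemma 2(b). Applying Lemma 3 to $1^n$ and to $0^n$ gives the upper bound.

For the lower bound, we construct a potential for Lemma 4(b) in the modified run.

*Step 1: accounting for present shields.* For a multiset $X$ and $y\in X\cap V^+$, define
$$S(X,y)=D(X)-1-\big|\{d(x):x\in X,\ d(y)<d(x)<k\}\big|\ge0,$$
where the last term counts distinct values. Adding $x'$ increases $S$ by at most $\mathbf 1[x'\in V]$. Removing a member other than $y$ never increases $S$, and removing a shield of $y$ decreases it by one.

If $x'\in V^+$ is an offspring of $y\in P\cap V^+$, then
$$S(Q,x')\le S(P,y)+\max\{0,\,d(x')-d(y)+1\}.\tag{6}$$
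Indeed, $D$ grows by one. If $d(x')<d(y)$, the value $d(y)$ is newly counted. Otherwise at most $d(x')-d(y)$ values cease to be counted.

*Step 2: accounting for future shields.* Put $b=\lceil2\ln\mu\rceil$ and
$$U(P)=W_I+\max\{D,b\},\qquad\xi(P)=\min\Big\{0.95,\frac{2U(P)}\mu\Big\},\qquad\Lambda(P)=\frac1{\mu(1-\xi(P))}.$$
Then $W\le U\le W+b$, $\Lambda\le20/\mu$, and $1/\mu=o(\xi)$ uniformly in $P$.

As a function of $U$, $\ln\Lambda$ is non-decreasing with slope at most $40/\mu$. By Lemma 2(c), raising $U$ by $\delta\ge0$ multiplies $G_\Lambda$ by at most $e^{\kappa\delta}$, where
$$\kappa=\frac{40}\mu\Big(\frac{2n}{\ln(\mu/20)}+10\Big)=O(1/\log n).$$
The value $U=0$ corresponds to $\Lambda=1/\mu$, and $\kappa b=O(1)$. Hence
$$G_\Lambda(k)=O\big(e^{\kappa W}G_{1/\mu}(k)\big).\tag{7}$$

Let $\mathcal E$ be the event that $D\ge b$ and $Q'$ avoids $V$. Then $\Pr(\mathcal E\mid P,x')\le0.6^b\le1/\mu$, and
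$$U(P')\le U(P)+w(x')\mathbf 1[x'\notin V]+\mathbf 1[\mathcal E].$$

*Step 3: the potential.* Define
$$\phi(P,y)=\alpha^{S(P,y)}G_{\Lambda(P)}(y),\qquad\Phi(P)=\sum_{y\in P\cap V^+}\phi(P,y).$$
Combine Steps 1 and 2 with Lemma 7, using $e^{\kappa\mathbf 1[\mathcal E]}\le1+\mathbf 1[\mathcal E]$. For every $y\in Q\cap V^+$, this gives
$$\mathbb E\big[\mathbf 1[y\in P']\phi(P',y)\mid P,x'\big]\le\Big(\frac12+\frac2\mu\Big)\alpha^{S(Q,y)}e^{\kappa w(x')\mathbf 1[x'\notin V]}G_\Lambda(y),\tag{8}$$
where $\Lambda=\Lambda(P)$. We use (8) to bound the three kinds of contribution to $\mathbb E[\Phi(P')\mid P]$.

(i) *A member $y\in P\cap V^+$ itself.* Let $a=\Pr(x'\in V\mid P)$. By (5),
$$a\le\mathbb E[w(x')\mid P]\le\min\{1,(U+1)/\mu\}=O(\xi).$$
Together with $a\le0.82$, this gives $1.1a\le\min\{0.902,\,1.1(U+1)/\mu\}\le0.95\xi$. So the contribution of $y$ is at most
$$\Big(\frac12+\frac2\mu\Big)\big(1+1.1a+2\kappa\,\mathbb E[w(x')\mid P]\big)\phi(P,y)\le\Big(\frac12+0.475\xi+o(\xi)\Big)\phi(P,y).$$

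(ii) *An offspring of $y\in P\cap V^+$.* The last term in (6) is non-zero only if $d(x')\ge d(y)$, and then $G_\Lambda(x')\le G_\Lambda(y)$. That term is at most $N+1$, where $N$ is the number of flipped bits, and $\mathbb E\alpha^{N+1}\le\alpha e^{\alpha-1}<7$. By Lemma 2(a), the contribution is at most
$$\frac1\mu\Big(\frac12+\frac2\mu\Big)\alpha^{S(P,y)}\big(MG_\Lambda(y)+7G_\Lambda(y)\big)\le\Big(\frac12-\frac\xi2+o(\xi)\Big)\phi(P,y)-\frac{\mathbf 1[y=z]}{40}.$$

(iii) *An offspring of $x\in P\setminus V^+$.* Here $S(Q,x')\le D$ and $d(x)\ge k$. The contribution is at most
$$\frac{\alpha^D}\mu MG_\Lambda(x)\le\alpha^DG_\Lambda(x)\le\alpha^Dw(x)G_\Lambda(k).$$

The coefficients of $\phi(P,y)$ in (i) and (ii) sum to at most 1. With (7), we obtain
$$\mathbb E[\Phi(P')\mid P]\le\Phi(P)-\frac{\mathbf 1[z\in P]}{40}+O\big(\alpha^DWe^{\kappa W}G_{1/\mu}(k)\big).$$
Since $\kappa=o(1)$, Lemma 6 and the Cauchy–Schwarz inequality show that $\alpha^DWe^{\kappa W}$ has bounded expectation in every generation. Lemma 4(b) applies with $\sigma=O(G_{1/\mu}(k))$ and $|Z|=2$. $\square$

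By Theorems 1 and 2, the acceleration is $\Theta(\mu n^kG_{1/\mu}(k))$. By Lemma 2(e), this is $\Omega(\mu F_{1/\mu}(k))=\Omega(1+2^k/\mu)$. Conversely, suppose that $2^k\le C\mu$ for a constant $C\ge1$. Then $j^k\le(C\mu)^{\log_2j}\le j^{\log_2C}\mu^{j-1}$, so $\mu F_{1/\mu}(k)=O(1)$, and the two sides of Lemma 2(e) match. Hence the acceleration is bounded if and only if $k\le\log_2\mu+O(1)$.

For $k\ge\ln^2(e\mu)$, Lemma 2(e) and (4) give
$$\mathbb ET=O\Big(\frac{n^k\ln^{k+1}(e\mu)}{k!}\Big)\qquad\text{and}\qquad\mathbb ET=\Big((e+o(1))\frac{n\ln\mu}k\Big)^k.\tag{9}$$
The first bound is tight for $k=O(\sqrt{n\log n})$. It is smaller than the bound of [16] by a factor $\Omega\big(\mu\sqrt k\,(\ln(2e\mu)/\ln(e\mu))^k\big)$.

SMS-EMOA with aging and age threshold $\lfloor\mu/2\rfloor$ needs at most $k\mu\,(O(n/k))^k$ expected generations [13, Theorem 5]. In the range of (9), the stochastic update is therefore slower than aging by a factor $(\Omega(\log n))^k$.

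### 3.2 Analysis of SMS-EMOA Solving Bi-objective RealRoyalRoad

On this problem all valley members shield one another. A simpler potential with a fixed parameter still gives the leading order of the running time.

**Theorem 3.** *SMS-EMOA with the stochastic update satisfies*
$$2^{-O(n/\log n)}/G_{1/\mu}(n/5)\le\mathbb ET\le O\big(1/G_{1/\mu}(n/5)\big)$$
*on bi-objective RealRoyalRoad. In particular, $\mathbb ET=((5e+o(1))\ln\mu)^{n/5}$.*

**Proof.** Once $1^{3n/5}0^{2n/5}$ is present, apply Lemma 3 with $z=1^{4n/5}0^{n/5}$ and with $\tau$ the first time a member of $H$ is found. By Lemma 1(b), the other phases take $O(\mu n^3)$ expected generations, which is negligible by Lemma 2(b). This proves the upper bound.

For the lower bound, fix $z\in H$. Put $\Lambda=40/\mu$ and $\Phi(P)=\alpha^D\sum_{y\in P\cap V}G_\Lambda(y)$. For $y\in Q\cap V$, Lemma 7 gives
$$\mathbb E\big[\mathbf 1[y\in P']\alpha^{D(P')}\mid Q\big]\le(1/2+1/\mu)\alpha^{D(Q)}.$$
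By Lemma 6(a), each existing term of $\Phi$ is multiplied in expectation by at most $(1/2+1/\mu)(1+1.1\cdot0.82)\le0.96$. The offspring of any $x\in P$ contributes at most
$$\frac1\mu\Big(\frac12+\frac1\mu\Big)\alpha^{D+1}MG_\Lambda(x)\le0.03\,\alpha^D\big(G_\Lambda(x)-\mathbf 1[x=z]\big).$$
Every $x\notin V$ has $d(x)\ge n/5$, so
$$\mathbb E[\Phi(P')\mid P]\le\Phi(P)-0.03\cdot\mathbf 1[z\in P]+\mu\alpha^DG_\Lambda(n/5).$$
Lemmas 4(b) and 6(a) yield $\mathbb ET=\Omega(1/(\mu nG_\Lambda(n/5)))$. By Lemma 2(c), $G_\Lambda\le2^{O(n/\log n)}G_{1/\mu}$. The explicit formula follows from Lemma 2(e) and (4). $\square$

Compared with [2], the base of the power $n/5$ falls from order $n$ to order $\log n$. Carrying the path counting of [16] over to this problem would give an upper bound of the same leading order. Theorem 3 shows that this order is the true one.

## 4 Running Time Analysis of NSGA-II

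NSGA-II removes many members at once. We show that, as a result, valley members almost never protect one another.

### 4.1 Analysis of NSGA-II Solving OneJumpZeroJump

The proof follows that of Theorem 2, but needs no correction for shields.

**Theorem 4.** *NSGA-II with the stochastic update has $\mathbb ET=\Theta(1/G_{1/3}(k))$ on OneJumpZeroJump. In particular, $\mathbb ET=O((n\ln(3e))^k/k!)$, and this bound is tight for $k=O(\sqrt n)$.*

We need two lemmas. The first bounds survival in the valley, and the second bounds the weight of the population. Put $\bar q=1/4+1/\mu$.

**Lemma 8.** *In the modified run on either problem, condition on $P$ and on the offspring $x'$ of one member $x$. Each of $x$ and $x'$ that lies in $V$ survives with probability at most $\bar q$.*

**Proof.** By Lemma 4(a), at least $\mu/2-2$ parents other than $x$ lie outside $V$. Each independently produces a copy of itself with probability $(1-1/n)^n\ge0.365$. So $|Q\setminus V|\ge0.68\mu$ with probability $1-e^{-\Omega(\mu)}$.

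Given this, $|Q'\setminus V|$ has mean at least $(0.51-o(1))\mu$, and it is at least $\mu/2$ with probability $1-e^{-\Omega(\mu)}$. Only $\lfloor\mu/2\rfloor$ members of $Q'$ survive, so in that case none of the survivors from $Q'$ lies in $V$. The survival probability is thus at most $1/4+1/(2\mu)+e^{-\Omega(\mu)}\le\bar q$. $\square$

**Lemma 9.** *The modified run on OneJumpZeroJump has $\mathbb EW(P_t)=O(1)$, uniformly in $t$.*

**Proof.** Let $R$ be the set of survivors from $Q'$. We first show that
$$\mathbb E[W(R)\mid Q']\le\frac{|R|}{|Q'|}W(Q')+4K.\tag{10}$$
Let $I=|Q'\setminus V|$. If $I\le|R|$, only members of the maximal weight 1 are removed, and (10) holds.

Otherwise $R$ is chosen from the $I$ inner members, which form one front. Members with the same vector are consecutive in both sortings, so at most four of them have positive crowding distance. Let $m$ be the number of inner members with positive distance. Then $m\le4(n-2k+1)\le|R|$, and their total weight is at most $4K$. Each other inner member survives with probability $(|R|-m)/(I-m)\le|R|/I$. The mean weight of the inner members is at most that of $Q'$, so (10) follows.

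Add the weight of $Q\setminus Q'$ and average over $Q'$. This gives $\mathbb E[W(P')\mid Q]\le W(Q)/2+4K$. By Lemmas 5 and 8,
$$\mathbb E[W(P')\mid P]\le D+\frac{1+\gamma}2W_I+4K+1,\qquad\mathbb E[D(P')\mid P]\le0.3(2D+W_I+1).$$
For $\eta=1-\gamma$ and $\Psi=W+\eta D=W_I+(1+\eta)D$, we get
$$\mathbb E[\Psi(P')\mid P]\le(1-0.2\eta)W_I+(1+0.6\eta)D+O(1)\le(1-0.2\eta)\Psi(P)+O(1).$$
Induction on $t$ completes the proof. $\square$

**Proof of Theorem 4.** The upper bound follows from Lemmas 1(a), 2(b) and 3, as in Theorem 2.

For the lower bound, let $\Lambda=\bar q/(1-\bar q)$. Since $3\Lambda=1+O(1/n)$, Lemma 2(c) gives $G_\Lambda=O(G_{1/3})$. Put $\Phi(P)=\sum_{y\in P\cap V}G_\Lambda(y)$. By Lemmas 8 and 2(a),
$$\begin{aligned}\mathbb E[\Phi(P')\mid P]&\le\bar q\,\Phi(P)+\bar q\sum_{x\in P}MG_\Lambda(x)\\&\le\Phi(P)-(1-\bar q)\mathbf 1[z\in P]+\sum_{x\in P\setminus V}G_\Lambda(x).\end{aligned}\tag{11}$$
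The last sum is at most $WG_\Lambda(k)$, whose expectation is $O(G_{1/3}(k))$ by Lemma 9. Lemma 4(b) gives the lower bound.

Finally, $\ln(3e)/\sqrt{2\pi k}<0.6$ for $k\ge2$. So (4) gives $F_{1/3}(k)=\Theta(k!/\ln^k(3e))$, and Lemma 2(e) gives the explicit bounds. $\square$

Theorem 4 improves the bound of [16] by a factor $\Omega\big(k^{3/2}(\ln(4e)/\ln(3e))^k\big)=\Omega(1.13^k)$. It also shows that NSGA-II uses $O(\mu(5.71n/k)^k)$ expected fitness evaluations. By (9), SMS-EMOA uses $(\Omega(\log n))^k$ times as many when $k\ge\ln^2(e\mu)$.

### 4.2 Analysis of NSGA-II Solving Bi-objective RealRoyalRoad

The same potential determines the base of the exponential running time. Define
$$\psi(p)=p^{1/5}(1-p)^{4/5}(1-2p)^{(\ln3)/2},\qquad0<p<1/2.$$
The function $\ln\psi$ is strictly concave. Its maximizer $p_*=0.0901\ldots$ solves $(1/5-p)(1-2p)=p(1-p)\ln3$. Put $c_*=1/\psi(p_*)=1.946\ldots$.

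**Theorem 5.** *NSGA-II with the stochastic update has $\mathbb ET=O(c_*^n)$ and $\mathbb ET=\Omega(c_*^n/(\mu n^2))$ on bi-objective RealRoyalRoad.*

**Proof.** As in Theorem 3, Lemmas 1(b), 2(b) and 3 give $\mathbb ET=O(1/G_{1/3}(n/5))$. Inequality (11) uses only Lemmas 2 and 8, so it holds for every $z\in H$. Its last sum is now at most $\mu G_\Lambda(n/5)$. Lemma 4(b) gives $\mathbb ET=\Omega(1/(\mu nG_{1/3}(n/5)))$.

It remains to estimate $G_{1/3}(n/5)$. By (3), its first $O(n)$ terms make up a constant fraction of the sum. For $1\le j=O(n)$, we have $(1-2p_j)^{n/2}=(1-2/n)^{nj/2}=\Theta(e^{-j})$, so the $j$-th term is $\Theta(\psi(p_j)^n)$. Hence $G_{1/3}(n/5)=O(nc_*^{-n})$.

Consecutive values of $p_j$ differ by at most $1/n$, so some $j=O(n)$ has $|p_j-p_*|\le1/n$. This term alone is $\Omega(c_*^{-n})$. $\square$

The bound of [2] has base $(20e^2)^{1/5}\approx2.716$. Uniform random sampling needs $2^n/(n/5+1)$ expected evaluations to hit $H$. Since $c_*<2$, NSGA-II with the stochastic update is exponentially faster than random sampling on this problem. By Theorem 3, SMS-EMOA with the same update is super-exponentially slower than random sampling.

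## 5 Conclusion

We determined the expected running times of SMS-EMOA and NSGA-II with stochastic population update on OneJumpZeroJump up to constant factors. On bi-objective RealRoyalRoad, our bounds differ by a polynomial factor for NSGA-II and by $2^{O(n/\log n)}$ for SMS-EMOA. In all four cases, the benefit is governed by the number of offspring that an inferior solution produces before its removal. This number is about $1/3$ for NSGA-II but only of order $1/\mu$ for SMS-EMOA. Closing the remaining gaps, treating $k=n/2-o(n)$, and proving lower bounds with crossover or more objectives remain open.

## References

[1] N. Beume, B. Naujoks, M. Emmerich. SMS-EMOA: Multiobjective selection based on dominated hypervolume. *European Journal of Operational Research* 181, 2007.

[2] C. Bian, Y. Zhou, M. Li, C. Qian. Stochastic population update can provably be helpful in multi-objective evolutionary algorithms. arXiv:2306.02611 (extended version of an IJCAI 2023 paper).

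[3] D.-C. Dang, A. Opris, B. Salehi, D. Sudholt. A proof that using crossover can guarantee exponential speed-ups in evolutionary multi-objective optimisation. AAAI 2023.

[4] K. Deb, A. Pratap, S. Agarwal, T. Meyarivan. A fast and elitist multiobjective genetic algorithm: NSGA-II. *IEEE Transactions on Evolutionary Computation* 6, 2002.

[5] B. Doerr. Lower bounds for non-elitist evolutionary algorithms via negative multiplicative drift. *Evolutionary Computation* 29, 2021.

[6] B. Doerr, M. S. Krejca, A. Opris. Tight runtime guarantees from understanding the population dynamics of the GSEMO multi-objective evolutionary algorithm. arXiv:2505.01266.

[7] B. Doerr, J. F. Lutzeyer. Hyper-heuristics can profit from global variation operators. Preprint, 2024.

[8] B. Doerr, Z. Qu. From understanding the population dynamics of the NSGA-II to the first proven lower bounds. AAAI 2023; arXiv:2209.13974.

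[9] B. Doerr, W. Zheng. Theoretical analyses of multi-objective evolutionary algorithms on multi-modal objectives. AAAI 2021.

[10] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 1963.

[11] K. Joag-Dev, F. Proschan. Negative association of random variables with applications. *Annals of Statistics* 11, 1983.

[12] P. K. Lehre, X. Yao. On the impact of mutation-selection balance on the runtime of evolutionary algorithms. *IEEE Transactions on Evolutionary Computation* 16, 2012.

[13] M. Li, W. Zheng, B. Doerr. Scalable speed-ups for the SMS-EMOA from a simple aging strategy. IJCAI 2025; arXiv:2505.01647.

[14] E. van Nimwegen, J. P. Crutchfield. Metastable evolutionary dynamics: Crossing fitness barriers or escaping via neutral paths? *Bulletin of Mathematical Biology* 62, 2000.

[15] A. Opris. Runtime analyses of NSGA-III on many-objective problems: Provable exponential speedup via stochastic population update. arXiv:2505.01256.

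[16] S. Ren, Z. Liang, M. Li, C. Qian. A theoretical perspective on why stochastic population update needs an archive in evolutionary multi-objective optimization. IJCAI 2025; arXiv:2501.16735.

[17] W. Zheng, B. Doerr. Runtime analysis of the SMS-EMOA for many-objective optimization. AAAI 2024; arXiv:2312.10290.
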